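# The KLL$^\pm$ Space Bound from a Single Potential: Quantile Sketches for Bounded Deletions without a Sampler

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhao, Maiyya, Wiener, Agrawal and El Abbadi (PVLDB 2021) studied quantiles of datasets in which at most a $1-1/\alpha$ fraction of the inserted items is deleted. They showed that a mergeable, comparison-based sketch of $O(\frac{\alpha^{1.5}}{\epsilon}\log^2\log\frac{1}{\epsilon\delta})$ words approximates all quantiles to within $\epsilon$ with probability $1-\delta$. We give a short, self-contained proof of this theorem by simplifying the sketch. Earlier proofs treat a weighted sampler, a range of shrinking compactors and a range of equal compactors separately. Our sketch has one compaction rule and no sampler, and one potential function bounds its error at every level and under arbitrary merges. The proof gives the stronger bound $O(\frac{\alpha}{\epsilon}\log^2\log\frac{\alpha}{\epsilon\delta})$. As in the earlier work, the input and the order of merges must not depend on the coins of the sketch.

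## 1 INTRODUCTION

Quantiles are a standard way to describe a dataset that is too large to store. Such datasets are often spread over many machines, and their records are sometimes withdrawn. A quantile sketch should therefore be small, support merging, and accept deletions. The *bounded deletion* model of Jayaram and Woodruff [8] covers the common case in which deletions leave a fixed share of the data in place: the numbers $I$ of insertions and $D$ of deletions satisfy $D\le(1-1/\alpha)I$.

Zhao et al. [14] introduced the KLL$^\pm$ sketch for this model. Their main result is that a fully mergeable, comparison-based sketch can estimate every rank to within $\epsilon(I-D)$, with probability $1-\delta$, in space

$$O\Big(\frac{\alpha^{1.5}}{\epsilon}\log^2\log\frac1{\epsilon\delta}\Big).\tag{1}$$

The simplest earlier route to (1) that we know summarizes insertions and deletions in two copies of the sketch of Karnin, Lang and Liberty (KLL) [9] and subtracts the answers. The subtraction is easy, and all the work lies in the theorem about KLL. Its proof divides the levels of the sketch into three ranges and gives an argument for each. The lowest range is a separate data structure, a weighted sampler, with its own update and merge rules.

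This paper removes both the sampler and the division into ranges. Our contributions are: (i) a sketch in which capacities may fall below one, so that the low levels are empty and need no special treatment; (ii) an error analysis based on one potential function, which never counts compactions and does not depend on the shape of the merge tree; and (iii) a resulting proof of (1), in the stronger form $O(\frac{\alpha}{\epsilon}\log^2\log\frac{\alpha}{\epsilon\delta})$, for any input and merge order fixed in advance. The proof uses only Markov's inequality, the union bound, and two elementary bounds on $\cosh$.

The theorems of [14] assert that a sketch with the stated guarantees exists, and that is what we prove. We do not analyze the KLL$^\pm$ pseudocode itself. The linear dependence on $\alpha$ also follows from two copies of KLL, so our contribution is the simpler construction and proof.

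Section 2 fixes the model and reviews earlier sketches. Section 3 builds and analyzes the sketch for insertions. Section 4 extends it to all quantiles and to deletions, and Section 5 concludes.

## 2 BACKGROUND

Items come from a totally ordered universe $U$ and may repeat. A *prefix* is a downward closed subset of $U$, such as $\{y:y\le x\}$, $\{y:y<x\}$ or $U$ itself. For a prefix $P$, let $R(P)$ be the number of items of the dataset in $P$. The *rank* of $x$ is $R(x)=R(\{y:y\le x\})$, and its *quantile* is its rank divided by the size of the dataset.

An item, a counter or a level number occupies one word. Inside $O(\cdot)$, we read $\log z$ as $\log_2\max\{z,2\}$.

### 2.1 Randomized and Mergeable Sketches

A sketch is *comparison-based* if it only stores and compares items. It is *fully mergeable* if its guarantees hold when it is assembled from one-update sketches along an arbitrary binary tree of merges [1]. Reading a stream is the special case in which each merge adds one update. All sketches in the tree share their parameters, and none knows the final input size. Throughout the paper, the input and the tree are fixed independently of the coins, and a deletion removes an item that was inserted.

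### 2.2 Quantile Sketches: Insertions Only

Greenwald and Khanna [6] gave a deterministic sketch of size $O(\frac1\epsilon\log(\epsilon n))$ for $n$ items, but it is not known to be fully mergeable. The mergeable sketches relevant here descend from Munro and Paterson [11] and Manku, Rajagopalan and Lindsay [10]. They use *compactors*, which are buffers that sort their contents and pass on every second item with doubled weight. Agarwal et al. [1] choose between the odd and the even positions at random, which makes the error unbiased.

The closest work to ours is KLL [9, Theorem 4]. Its construction and analysis have three parts.

1. The top $O(\log\log\frac1\delta)$ compactors have equal capacity, and their error is bounded in the worst case.
2. Below them, capacities shrink geometrically. The compactions at each level are counted, and Hoeffding's inequality is applied.
3. Capacities are at least two, so the low levels could together hold a logarithmic number of items. They are replaced by a sampler. To support merges, the sampler takes weighted items through a three-case rule, and it needs its own unbiasedness lemma and tail bound.

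We take from KLL the flat-then-geometric shape of the capacities and the observation that very small compactors act as samplers. Compacting a whole buffer regardless of parity, and the decay rate $1/\sqrt2$, both appear in Ivkin et al. [7], whose sketch keeps the sampler. Our probabilistic tool is the classical exponential supermartingale [2, 4]. Domes and Veselý [3] recently used a potential function for a different purpose, to bound the space of a relative-error sketch. To our knowledge, replacing the sampler by capacities below one and the potential of Section 3.5 are new.

### 2.3 Quantile Sketches: Deletions

Sketches that allow arbitrary deletions use a bounded universe, and their size depends on it [5, 12]. KLL$^\pm$ avoids this dependence by bounding the deletions. It extends KLL with signed items, a compaction rule that cancels, promotes or retains pairs, and two samplers.

We use the older idea of subtracting two insertion-only summaries. It serves as an experimental baseline in [5] and [14], and it underlies Double SpaceSaving$^\pm$ for frequency estimation [13]. Table 1 compares the resulting sketches.

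| Sketch | Space for all ranks | Components |
|---|---|---|
| KLL$^\pm$ [14] | $O(\frac{\alpha^{1.5}}{\epsilon}\log^2\log\frac1{\epsilon\delta})$ | signed compactors, two samplers |
| Two copies of KLL [9] | $O(\frac{\alpha}{\epsilon}\log^2\log\frac\alpha{\epsilon\delta})$ | compactors, two samplers |
| This paper | $O(\frac{\alpha}{\epsilon}\log^2\log\frac\alpha{\epsilon\delta})$ | compactors |

**Table 1: Mergeable comparison-based sketches for bounded deletions.**

## 3 A SAMPLER-FREE QUANTILE SKETCH

In this section the input consists of $n$ insertions. We fix an accuracy $\eta\in(0,1)$ and a failure probability $\gamma\in(0,1)$.

### 3.1 Basic Structure

Set

$$s=\lceil\log_2\ln(3/\gamma)\rceil,\qquad A=s+4,\qquad k=4A/\eta,\qquad a_j=\min\{1,\,2^{(s-j)/2}\}\quad(j\ge0).$$

The sequence $a_j$ is positive and non-increasing, with $a_0=1$ and

$$\sum_{j\ge0}a_j=s+2+\sqrt2<A.\tag{2}$$

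The sketch consists of multisets $C[0],C[1],\dots$, of which only the nonempty ones are stored. An item in $C[h]$ has *level* $h$ and *weight* $2^h$. Let $H$ denote the current highest nonempty level. The *capacity* of level $h\le H$ is the real number $k\,a_{H-h}$. We do not round it up.

### 3.2 Compaction and Merging

A one-item sketch holds its item in $C[0]$. An insertion is a merge with a one-item sketch, so Algorithm 1 is the whole update procedure.

**Algorithm 1: Merge $C'$ into $C$**

```
1  add the items of C'[h] to C[h], for every h;
2  while some level h ≤ H has |C[h]| ≥ k·a_{H−h} do
3      take the lowest such h and sort C[h] as y_1 ≤ ... ≤ y_m;
4      toss a fair coin;
5      add to C[h+1] the y_i with i odd (heads) or i even (tails);
6      empty C[h] and update H;
7  end
```

Lines 3–6 form a *compaction at level $h$*. The number $m$ may be odd, and it may equal one.

The loop terminates. A compaction at level $H$ has $m\ge k\ge2$ and so reduces the number of stored items, which never grows inside the loop. Any other compaction leaves $H$ unchanged and reduces the sum of $H-h$ over the stored items.

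### 3.3 Estimating Ranks

The estimate of $R(P)$ is the total stored weight in $P$:

$$\hat R(P)=\sum_h 2^h\,|C[h]\cap P|.$$

### 3.4 An Illustrative Example

Take $s=1$ and $k=32$. From the top down, the capacities are $32,\ 32,\ 22.6,\ 16,\dots$, and they reach $1$ eleven levels below the top. That level and all lower ones are empty after every merge, however many there are. A lone item arriving at one of them is promoted or dropped on a coin toss.

The price is that weight is conserved only in expectation. Compacting $\{2,5,9\}$ at level $0$ gives $\{2,9\}$ or $\{5\}$ at level $1$, so weight $3$ becomes $4$ or $2$. We therefore cannot bound the number of compactions by dividing $n$ by the weight of a full compactor. Instead, each item will carry credit that pays for its compactions.

### 3.5 Error in Compaction

If $n<k$, no compaction occurs and the sketch is exact. Assume $n\ge k$, and let $L\ge1$ be the integer with

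$$2n\le k2^L<4n.\tag{3}$$

Imagine that all $n$ one-item sketches exist at the start and that the merges are carried out one at a time. The *state* is the multiset of all pairs $(y,h)$ of an item and its level, taken over all current sketches. Only compactions change the state. For a function $f$ on $U$, put

$$W(f)=\sum_{(y,h)}2^hf(y).$$

Thus $W(\mathbf 1_P)$ equals $R(P)$ at the start and $\hat R(P)$ after the last merge.

We *stop* the process just before its first compaction at level $L$, if there is one. Until then every sketch has $H\le L$. Hence every compaction of the stopped process is at a level $h<L$ and involves

$$m\ \ge\ k\,a_{H-h}\ \ge\ k\,a_{L-h}\tag{4}$$

items. There are at most $nL$ such compactions, since each reduces $\sum_{(y,h)}(L-h)$. The subscripts $0$ and $\mathrm{end}$ refer to the first and last states of the stopped process.

**Lemma 1.** *Let $P$ be a prefix and let $f=\mathbf 1_P$ or $f=-\mathbf 1_P$. Then*

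$$\Pr\big[W_{\rm end}(f)-W_0(f)\ge\eta n\big]\le e^{-2^s}.$$

*Proof.* For $0\le h\le L$, define the credit per unit of weight $g_h$ and the potential $\Phi$ by

$$g_h=\frac2k\sum_{i=h}^{L-1}a_{L-i},\qquad \Phi=\sum_{(y,h)}2^h\big(f(y)+g_h\big).$$

By (2), $0\le g_h\le 2A/k=\eta/2$. Let $\lambda=2^{s-L}$. We show that $e^{\lambda\Phi}$ does not increase in expectation.

Condition on everything before the coin toss of a compaction of $y_1\le\dots\le y_m$ at level $h$. Write $u_i=f(y_i)+g_{h+1}$ and $\theta=u_1-u_2+u_3-\cdots\pm u_m$. These items contribute

$$2^h\sum_i u_i+2^hm(g_h-g_{h+1})$$

to $\Phi$. Afterwards they contribute $2^{h+1}\sum_{i\text{ odd}}u_i$ or $2^{h+1}\sum_{i\text{ even}}u_i$. The change in potential is therefore

$$\Delta\Phi=\pm\,2^h\theta-2^hm(g_h-g_{h+1}),$$

where the sign is the fair coin.

The items lying in $P$ form an initial segment of the sorted list, so the alternating sum of the $f(y_i)$ is $0$ or $\pm1$. Hence $|\theta|\le1+g_{h+1}\le2$. Put $t=\lambda2^h$, so that $a_{L-h}^2=\min\{1,t\}$. By (4),

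$$m(g_h-g_{h+1})=\frac{2m}{k}\,a_{L-h}\ \ge\ 2a_{L-h}^2=2\min\{1,t\}.$$

For $z\ge0$ we have both $\cosh z\le e^z$ and $\cosh z\le e^{z^2/2}$. It follows that

$$\mathbb E\big[e^{\lambda\Delta\Phi}\big]\ \le\ \cosh(2t)\,e^{-2\min\{t,\,t^2\}}\ \le\ 1.\tag{5}$$

Applying (5) to the at most $nL$ compactions in turn gives $\mathbb E\,e^{\lambda(\Phi_{\rm end}-\Phi_0)}\le1$.

Now $\Phi_{\rm end}\ge W_{\rm end}(f)$, while $\Phi_0=W_0(f)+g_0n\le W_0(f)+\eta n/2$. So the event in the lemma implies $\Phi_{\rm end}-\Phi_0\ge\eta n/2$. By Markov's inequality, its probability is at most $e^{-\lambda\eta n/2}$. Finally, (3) gives $\lambda\eta n/2>2^s\eta k/8=2^sA/2\ge2^s$. ∎

Apply Lemma 1 to $\mathbf 1_P$, $-\mathbf 1_P$ and $\mathbf 1_U$. With probability at least $1-3e^{-2^s}\ge1-\gamma$, none of the three events occurs. In that case $W_{\rm end}(\mathbf 1_U)<2n$. A process that was stopped ends with at least $k$ items at level $L$, and these weigh at least $2n$ by (3). So the process was not stopped, and its last state is the final sketch. The other two events being excluded, $|\hat R(P)-R(P)|\le\eta n$.

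### 3.6 Space Bound

When Algorithm 1 returns, every level $h\le H$ satisfies $|C[h]|<k\,a_{H-h}$. By (2), the sketch holds fewer than $kA=4(s+4)^2/\eta$ items, whatever the coins were. During a merge it holds fewer than twice as many. Together with Section 3.5, this proves the following.

**Theorem 1.** *Let $\eta,\gamma\in(0,1)$. For any $n$ insertions, any merge tree and any prefix $P$, all fixed in advance, the sketch of Algorithm 1 satisfies $|\hat R(P)-R(P)|\le\eta n$ with probability at least $1-\gamma$. It always occupies $O(\frac1\eta\log^2\log\frac1\gamma)$ words.*

## 4 ALL QUANTILES AND DELETIONS

The two remaining steps are standard reductions. We include them for completeness.

### 4.1 From One Rank to All Ranks

This step is the usual union bound over a net [9]. Let $n\ge1$ and $q=\lceil1/\eta\rceil$. For $1\le i\le q$, let $z_i$ be the $\lceil in/q\rceil$-th smallest input item, and put

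$$P_i=\{y:y\le z_i\},\qquad Q_i=\{y:y<z_i\},\qquad P_0=\emptyset.$$

Then $R(P_i)\ge in/q$ and $R(Q_i)<in/q$. By Theorem 1, with probability at least $1-2q\gamma$ the error is at most $\eta n$ on all of these prefixes. Suppose this holds, and let $P$ be any prefix.

If $z_q\in P$, then $P$ and $P_q$ both contain every input item and have the same error. Otherwise take the least $i$ with $z_i\notin P$. Then $P_{i-1}\subseteq P\subseteq Q_i$ and $R(Q_i)-R(P_{i-1})\le n/q\le\eta n$. Since $R$ and $\hat R$ are monotone under inclusion,

$$R(P)-2\eta n\ \le\ \hat R(P_{i-1})\ \le\ \hat R(P)\ \le\ \hat R(Q_i)\ \le\ R(P)+2\eta n.$$

**Proposition 1.** *For insertions and a merge tree fixed in advance, with probability at least $1-2\lceil1/\eta\rceil\gamma$, every prefix $P$ satisfies $|\hat R(P)-R(P)|\le2\eta n$.*

### 4.2 Inserts and Deletes

Keep one sketch of the inserted items and one of the deleted items, together with the counters $I$ and $D$. To merge two such pairs, merge their components and add their counters. Let $R^+$ and $R^-$ be the prefix counts of the two inputs. The remaining dataset has $R=R^+-R^-$, and we answer with $\hat R=\hat R^+-\hat R^-$. The condition $D\le(1-1/\alpha)I$ gives

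$$I+D\le2I\le2\alpha(I-D).$$

For a single query, take $\eta=\epsilon/(2\alpha)$ and $\gamma=\delta/2$. By Theorem 1, with probability at least $1-\delta$ the two errors sum to at most $\eta(I+D)\le\epsilon(I-D)$.

For all queries, take $\eta=\epsilon/(4\alpha)$ and $\gamma=\delta/(4\lceil1/\eta\rceil)$. By Proposition 1, with probability at least $1-\delta$ the two errors sum to at most $2\eta(I+D)\le\epsilon(I-D)$ on every prefix. Substituting these parameters into the space bound of Theorem 1 gives the main result.

**Theorem 2.** *Let $\alpha\ge1$ and $\epsilon,\delta\in(0,1)$. There are fully mergeable, comparison-based sketches, needing no advance knowledge of the input size, with the following guarantees for any input and merge tree fixed in advance with $D\le(1-1/\alpha)I$.*

*(a) In $O(\frac\alpha\epsilon\log^2\log\frac1\delta)$ words, each fixed $x$ satisfies $|\hat R(x)-R(x)|\le\epsilon(I-D)$ with probability at least $1-\delta$.*

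*(b) In $O(\frac\alpha\epsilon\log^2\log\frac\alpha{\epsilon\delta})$ words, with probability at least $1-\delta$, this inequality holds for all $x$ simultaneously.*

*Both space bounds hold for every outcome of the coins.*

Part (b) implies (1), because

$$\log\log\frac{\alpha}{\epsilon\delta}=O\Big(\log\log\alpha\cdot\log\log\frac1{\epsilon\delta}\Big)\qquad\text{and}\qquad\log^2\log\alpha=O(\sqrt\alpha).$$

Part (a) implies the single-query bounds in Theorems 1 and 2 of [14], because $\log^2\log\frac1\delta=O(\sqrt{\log(1/\delta)})$. The bound on deletions is used only for the final totals. In particular, an item may be inserted on one machine and deleted on another.

### 4.3 Estimating Quantiles

Suppose $N=I-D>0$ and the all-prefix guarantee of Section 4.2 holds. Given $\phi\in(0,1]$, return the least stored item $x$ with $\hat R(x)\ge(\phi-\epsilon)N$. Such an item exists because $\hat R(U)\ge(1-\epsilon)N>0$.

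Then $R(x)\ge(\phi-2\epsilon)N$. By minimality, $\hat R(\{y:y<x\})\le\max\{\phi-\epsilon,0\}N$, so at most $(\phi+\epsilon)N$ items of the dataset are smaller than $x$. Thus $x$ is a $2\epsilon$-approximate $\phi$-quantile, although it may itself have been deleted.

## 5 CONCLUSIONS

For inputs and merges fixed in advance, the KLL$^\pm$ space bound follows from one compaction rule and one inequality. Unrounded capacities do the work of the sampler. The two upper bounds on $\cosh$ in (5) replace the separate worst-case and probabilistic analyses, and the single series (2) bounds both the space and the credit. We have not addressed worst-case update time or practical accuracy, where the refinements of [7] and the cancellation of matching updates in [14] may still be useful.
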